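# Maximum Likelihood Estimation: Which Restrictions on the Graph of a Density Give Consistency, and at What Rate

Claude

*Autonomous unpublished manuscript*

## Summary

We study classes of densities defined by forbidding an open set of finite configurations of points on the graph. For normalized functions on a cube which lie between two positive constants, maximum likelihood is consistent exactly when the restriction forces Riemann integrability.

If the restriction is unaffected by changes of origin and unit, it is enough to forbid one configuration having two heights. The estimate, computed under an upper bound, is then consistent for bounded densities with a finite logarithmic moment. For densities on a cube bounded above and away from zero, it converges like a power of the sample size. That power can be arbitrarily small. If the restriction is convex, however, the power is as close as we please to the one for monotone densities, or better.

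## Introduction

Crawford [5] proposed a consistency theorem for the maximum likelihood estimate (M.L.E.) in classes which are known only through the shape of their graphs. His principal hypotheses are weak compactness of the distribution functions and a local upper bound on the densities. The theorem is false as stated (Example 1), because weak convergence does not control the values of a density. The question behind it remains: which restrictions on a graph make maximum likelihood work?

Monotonicity, unimodality and concavity each say that certain finite configurations never occur on the graph. We consider all restrictions of this kind for which the forbidden configurations form an open set, in any dimension $d$. We call such a restriction a *shape* if it is unaffected by changes of origin and unit. The results are as follows.

1. Take the functions on a cube with values in $[1,m]$ which obey a given restriction, and normalize them. The M.L.E. is consistent throughout this model if and only if all these functions are Riemann integrable, and if and only if they are all measurable (Theorem 1).

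2. For densities of a given shape on a cube, bounded by $m>1$, consistency holds if and only if some configuration with at most two heights is forbidden. Consequently Crawford's theorem is true for all these classes, with the single exception of the shape which forbids nothing. Sufficiency extends to $\mathbb R^d$, with a bound growing like $n$, when the true density is bounded and has a finite logarithmic moment (Theorem 2 and its corollary).

3. For densities on a cube bounded above and away from zero, every such shape gives a squared Hellinger risk $O(n^{-\gamma})$ with $\gamma>0$ (Theorem 3). Put $\gamma_1=2/3$ and $\gamma_d=1/d$ for $d\ge2$. Every $\gamma\in(0,\gamma_d]$ is both the minimax exponent and the exponent of the M.L.E. for some shape, up to logarithms when $\gamma=1/2$ (Example 3).

4. In the same setting, a convex shape which forbids anything gives the risk $O(n^{-\gamma_d+\varepsilon})$ for every $\varepsilon>0$. In this sense monotonicity is the weakest convex shape (Theorem 4 and Example 4).

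Earlier general theorems assume some form of compactness which has to be verified class by class. Wald [15] and Kiefer and Wolfowitz [8] assume continuity in a parameter, and Polonik [10] assumes a uniform law of large numbers for level sets. The conditions in [3], [14] and [16] concern entropy; those of [14] are also necessary for a strong form of consistency. The closest work is that of Royset and Wets [11], who prove consistency for classes of densities closed under convergence of hypographs, and verify this for a list of constraints. They give neither a converse nor rates. Here the compactness and the entropy bounds are deduced from the mere existence of a forbidden configuration.

Several devices are borrowed. Lemma 1 is Wald's argument in a space of graphs, as in [11], but it keeps track of both envelopes. That oscillating densities can defeat the M.L.E. is well known; see [1] for a recent example. The connections of uniform convergence with oscillation and with measurability go back to [2] and [12]. The iteration in Lemma 2 is the familiar one for porous sets. Theorem 3 uses adaptive partitions as in [4] and [6], and a reduction to sets as in [7] and [9].

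## Notation

Let $I=[0,1]^d$. Cubes have edges parallel to the axes, and $|\cdot|$ applied to a set is Lebesgue measure. Let $\mathcal D_j$ be the family of open dyadic cubes of side $2^{-j}$ in $I$, and put $\operatorname{osc}_Qg=\sup_Qg-\inf_Qg$. The boundaries of dyadic cubes almost surely contain no observation, and we ignore them when convenient.

The observations $X_1,X_2,\dots$ are independent with density $f$ and distribution $P$, and $P_n$ is the empirical distribution. We write $Pg=\int g\,dP$, and put
$$L_n(g)=P_n\log g,\qquad h^2(g,f)=\int(\sqrt g-\sqrt f)^2 .$$
An *approximate M.L.E.* in a class is a sequence of its members $f_n$ with $L_n(f_n)\ge\sup L_n-o(1)$. Expectations are outer expectations where necessary. The letters $c,C$ denote positive constants which may change from line to line.

A *configuration* is a finite sequence of points $(x_1,y_1),\dots,(x_k,y_k)$ of $\mathbb R^d\times\mathbb R$ with distinct $x_i$. The $y_i$ are its *heights*. A *rule* $S$ specifies, for each $k$, an open and possibly empty set of $k$-point configurations, said to be *forbidden*.

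For $D\subset\mathbb R^d$, let $S(D)$ be the class of all functions $g:D\to\mathbb R$ whose graph contains no forbidden configuration. Measurability is not assumed. By openness, $S(D)$ is closed under pointwise limits.

**Condition 1.** The forbidden sets are invariant under $(x,y)\mapsto(z+rx,\ ay+b)$ for all $z\in\mathbb R^d$, $b\in\mathbb R$ and $r,a>0$.

A *shape* is a rule satisfying Condition 1.

**Condition 2.** Some configuration with all heights in $\{0,1\}$ is forbidden.

**Condition 3.** Some configuration is forbidden, and the bounded members of $S(I)$ form a nonempty convex set.

A shape *has exponent* $\alpha\in(0,1]$ if there is a constant $A$ such that, for every bounded $g\in S(I)$ and every $j\ge0$,
$$\sum_{Q\in\mathcal D_j}|Q|\operatorname{osc}_Qg\le A\,2^{-j\alpha}\operatorname{osc}_Ig. \tag{1}$$

## Main Theorems and Lemmas

We begin with an arbitrary rule. Fix $m>1$, suppose that $\mathcal G=\{g\in S(I):1\le g\le m\}$ is nonempty, and let
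$$\mathcal E=\Big\{g\Big/\!\int g:\ g\in\mathcal G\text{ measurable}\Big\}.$$

Let $\mathcal K$ be the family of compact subsets of $I\times[1,m]$ which project onto $I$ and contain no forbidden configuration. Since the forbidden sets are open, $\mathcal K$ is compact in the Hausdorff metric, and it contains the closure of the graph of every $g\in\mathcal G$. Conversely, every function on $I$ whose graph lies in some $K\in\mathcal K$ belongs to $\mathcal G$.

Let $K^+(x)$ and $K^-(x)$ be the greatest and least heights of $K$ over $x$. They are upper and lower semicontinuous respectively. Put
$$\Lambda(K)=P\log K^+-\log\int K^- .$$

**Lemma 1.** *With probability 1, every subsequence of every approximate M.L.E. in $\mathcal E$ has a further subsequence converging in $L^1$ to $K^-/\int K^-$, for some $K$ which maximizes $\Lambda$ on $\mathcal K$.*

*Proof.* Let $\Lambda^*=\sup\Lambda$. For fixed $K$, the function equal to $K^+$ at the observations and to $K^-$ elsewhere belongs to $\mathcal G$. After normalization its log likelihood tends almost surely to $\Lambda(K)$. Using countably many $K$, we find that almost surely
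$$\liminf_n\ \sup_{\mathcal E}L_n\ge\Lambda^*,\qquad P_n\to P\text{ weakly}.$$

On this event let $g_n/\int g_n$ be an approximate M.L.E. Pass to a subsequence along which the closed graphs of $g_n$ converge to some $K\in\mathcal K$ and $\int g_n$ converges to some $\mu$. Then $\liminf g_n\ge K^-$ pointwise, so $\mu\ge\int K^-$.

For $\varepsilon>0$ and large $n$, $g_n$ lies below the upper semicontinuous function
$$x\mapsto\varepsilon+\max_{|x'-x|\le\varepsilon}K^+(x'),$$
which decreases to $K^+$ as $\varepsilon\downarrow0$. Weak convergence therefore gives $\limsup P_n\log g_n\le P\log K^+$. Hence
$$\Lambda^*\le P\log K^+-\log\mu\le\Lambda(K)\le\Lambda^* .$$
Thus $K$ maximizes $\Lambda$ and $\mu=\int K^-$. Together with $\liminf g_n\ge K^-$, this gives $g_n\to K^-$ in $L^1$. ∎

**Theorem 1.** *For any rule, with $\mathcal G$ and $\mathcal E$ as above, the following are equivalent.*

*(a) Every member of $\mathcal G$ is Lebesgue measurable.*

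*(b) Every member of $\mathcal G$ is Riemann integrable.*

*(c) For every $f\in\mathcal E$, with probability 1, every approximate M.L.E. in $\mathcal E$ converges to $f$ in $L^1$.*

*If they fail, there is an $f\in\mathcal E$ such that, with probability 1, no approximate M.L.E. has a subsequence whose distributions converge weakly to $P$.*

*Proof.* Suppose first that $K^-=K^+$ a.e. for every $K\in\mathcal K$. Applied to the closure of the graph of $g\in\mathcal G$, this says that $g$ is continuous a.e. So (b) and (a) hold. Moreover, for $f\in\mathcal E$,
$$\Lambda(K)=P\log\Big(K^-\Big/\!\int K^-\Big)\le P\log f,$$
with equality exactly when $K^-/\int K^-=f$ a.e. Equality is attained at the closed graph of the function defining $f$. Lemma 1 gives (c).

Otherwise there are $K\in\mathcal K$, numbers $s<t$ and a Borel set $E$ with $|E|>0$, such that $K^-\le s$ and $K^+\ge t$ on $E$. For any $E'\subset E$, the function $g$ equal to $K^+$ on $E'$ and to $K^-$ elsewhere belongs to $\mathcal G$. A nonmeasurable $E'$ shows that (a) and (b) fail.

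Now choose a Borel $E'$ such that $E'$ and $E\setminus E'$ both have positive measure in every open set in which $E$ does. To obtain one, list the rational boxes $V_i$ with $|V_i\cap E|>0$. In $V_i\cap E$ choose disjoint Borel sets $C_i,C_i'$, each of measure $\delta_i>0$, with $\delta_{i+1}\le\delta_i/4$. Put
$$E'=\bigcup_i\Big(C_i\setminus\bigcup_{j>i}(C_j\cup C_j')\Big).$$

The resulting $g$ is not a.e. equal to a lower semicontinuous function $\varphi$. For the open set $\{\varphi>s\}$ would contain almost all of $E'$, and hence a part of $E\setminus E'$ of positive measure, on which $g\le s$.

Take $f=g/\int g$. By Lemma 1, almost surely every subsequence of an approximate M.L.E. has a further subsequence converging in $L^1$ to a lower semicontinuous density, which is not a version of $f$. This proves the last assertion, and (c) fails. ∎

For shapes the criterion can be read from a single configuration.

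**Lemma 2.** *Assume Conditions 1 and 2. There are an integer $l\ge1$ and $\eta\in(0,\frac12)$ with the following property. Let $Q$ be an open cube, $g\in S(Q)$ and $s<t$, and divide $Q$ into $2^{ld}$ congruent open cubes. Then one of them fails to contain both a point where $|g-s|\le\eta(t-s)$ and a point where $|g-t|\le\eta(t-s)$.*

*Consequently the shape has a positive exponent, and the bounded members of $S(I)$ are Riemann integrable.*

*Proof.* By Condition 1 and openness, the configuration of Condition 2 may be placed in $I$, off the dyadic boundaries. For large $l$ and small $\eta$, its points $x_i$ lie in distinct cubes $Q_i\in\mathcal D_l$, and every configuration with $x_i'\in Q_i$ and $|y_i'-y_i|\le\eta$ is forbidden. A change of origins and units gives the first assertion.

If $g$ is bounded and nonconstant on $Q$, take $s=\inf_Qg$ and $t=\sup_Qg$. One of the subcubes then has oscillation at most $(1-\eta)\operatorname{osc}_Qg$. So the left side of (1), which is nonincreasing in $j$, shrinks by the factor $1-\eta2^{-ld}$ every $l$ generations. This proves (1) with $2^{-l\alpha}=1-\eta2^{-ld}$, and (1) implies Riemann integrability. ∎

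**Theorem 2.** *Assume Conditions 1 and 2. Let $D$ be a product of $d$ intervals, each equal to $(0,1)$, $(0,\infty)$ or $\mathbb R$, and let*
$$\mathcal E_n=\Big\{g\in S(D):0\le g\le n,\ \int g\le1\Big\}.$$
*If $f$ is a density on $D$ with $P|\log f|<\infty$ and $P\log(1+|x|)<\infty$, then with probability 1*
$$\limsup_n\ \sup_{g\in\mathcal E_n}\big[L_n(g)-L_n(f)+h^2(g,f)\big]\le0. \tag{2}$$
*In particular, let $f\in S(D)$ be a bounded density with $P\log(1+|x|)<\infty$. Then, with probability 1, every approximate M.L.E. in subclasses of $\mathcal E_n$ which eventually contain $f$ converges to $f$ in $L^1$.*

*Proof.* Fix $\varepsilon\in(0,\frac13)$, and let $l,\eta$ be as in Lemma 2. Put $J=\lfloor(\log_2n)/(4ld)\rfloor$, and choose $b\in(0,\frac14]$ so that $(1-2^{-ld})^J\le Cn^{-3b}$. Let $W=D\cap(-R,R)^d$, where $R=\lceil n^{b/d}\rceil$. Divide $W$ into dyadic *cells* of side $2^{-lJ}$. There are at most $C\sqrt n$ of them.

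Given $g\in\mathcal E_n$, call a cell *bad* if it contains points $x,x'$ with $g(x)\ge1/n$ and $g(x')\le(1-\varepsilon)g(x)$, and *good* otherwise. We first show that the bad cells have small volume.

Put $\theta=\eta\varepsilon$. Consider the $O(\log n)$ pairs $(s,t)$ in which $t=n^{-1}(1+\theta)^i\le(1+\theta)n$ for an integer $i\ge0$, and $s$ is a multiple of $\theta t$ in $[0,(1-\varepsilon)t]$. Call a cube *mixed* for $(s,t)$ if $g$ takes on it a value within $\theta t$ of $s$ and a value within $\theta t$ of $t$. Every bad cell is mixed for some pair.

Since $\theta t\le\eta(t-s)$, Lemma 2 shows that each subdivision into $2^{ld}$ parts produces an unmixed cube. Subcubes of unmixed cubes are unmixed. So for large $n$ the bad cells have total volume at most
$$C\log n\cdot|W|\,(1-2^{-ld})^J\le n^{-b}.$$

Let $B$ be the complement in $D$ of the good cells. By the two moment assumptions,
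$$P(B)\le p_n:=P\{|x|\ge R\}+P\{f>n^{b/2}\}+n^{-b/2}=o(1/\log n).$$
On a good cell, let $\bar g$ be the least number $n^{-1}(1+\varepsilon)^i$, $i\ge0$, which bounds $g$ there. Then
$$g\le\bar g\le(1+3\varepsilon)g+1/n\quad\text{off }B .$$
Put $\bar g=0$ on $B$. As $g$ ranges over $\mathcal E_n$, the number of pairs $(B,\bar g)$ is at most $(C\log n)^{C\sqrt n}\le\exp(n^{2/3})$ for large $n$.

For a fixed pair, Markov's inequality applied to exponentials shows that each of the following fails with probability at most $\exp(-2n^{2/3})$:
$$\#\{i\le n:X_i\in B\}\le2np_n+2n^{2/3},$$
$$\sum_{i\le n,\ X_i\notin B}\log\frac{\bar g(X_i)}{f(X_i)}\le2n\log\Big(\int\sqrt{\bar gf}+p_n\Big)+4n^{2/3}.$$
By the Borel–Cantelli lemma, both hold for all pairs and all large $n$, almost surely.

The first inequality shows that $B$ contains $o(n/\log n)$ observations. Each contributes at most $\log n+|\log f(X_i)|$ to $n[L_n(g)-L_n(f)]$. Since $P|\log f|<\infty$, the strong law shows that their total contribution is at most $o(n)$, uniformly in $g$. Also
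$$\int\sqrt{\bar gf}\le\int\sqrt{gf}+\tfrac32\varepsilon+\sqrt{|W|/n}.$$
Using $\log x\le x-1$, we obtain, uniformly in $g$,
$$L_n(g)-L_n(f)\le2\Big(\int\sqrt{gf}-1\Big)+3\varepsilon+o(1)\le-h^2(g,f)+3\varepsilon+o(1).$$
This proves (2).

For bounded $f$, the logarithmic moment implies $P|\log f|<\infty$. Indeed, $P(\log(q/f))_+\le1$ for the density $q$ proportional to $(1+|x|)^{-d-1}$. The last assertion now follows from (2). ∎

**Corollary to Theorem 2.** *Let $S$ be a shape, let $m>1$, and let $\mathcal E^m$ be the class of densities in $S(I)$ bounded by $m$.*

*(i) Condition 2 is necessary and sufficient for the almost sure $L^1$ convergence of all approximate M.L.E.'s in $\mathcal E^m$ to $f$, for every $f\in\mathcal E^m$.*

*(ii) If $S$ forbids some configuration, and the distributions of the members of $\mathcal E^m$ form a weakly closed set, then Condition 2 holds.*

*Proof.* Sufficiency is contained in Theorem 2. If Condition 2 fails, every function with at most two values belongs to $S(I)$. Fix a Borel set $E\subset I$ with $|E|=1/m$. Then $m1_{E\cup\{X_1,\dots,X_n\}}$ is an exact M.L.E., and its distribution does not depend on the data. This proves (i).

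Suppose that Condition 2 fails but some configuration is forbidden. We may place it inside $I$ with heights near 1. There are then small disjoint cubes $V_i$, and a density $f_0\le m$ which is constant on each $V_i$, such that no version of $f_0$ belongs to $S(I)$. But $f_0$ is the weak limit of densities $m1_{E_j}\in\mathcal E^m$, where $m|E_j\cap Q|=\int_Qf_0$ for all $Q\in\mathcal D_j$. This proves (ii). ∎

We turn to rates.

**Theorem 3.** *Let $S$ be a shape with exponent $\alpha$, and put $\beta=\alpha/d$. Let $\mathcal F$ be a class of densities on $I$, each of the form $(\psi\circ g)^2$, where $g\in S(I)$ has values in $[0,1]$ and $\psi\ge0$ has Lipschitz constant at most a fixed $\lambda$. If $f\in\mathcal F$, and $f_n\in\mathcal F$ satisfies $L_n(f_n)\ge L_n(f)-1/n$, then for $n\ge2$*
$$\mathbb E\,h^2(f_n,f)\le C\begin{cases}n^{-2\beta/(2\beta+1)},&\beta>\frac12,\\ n^{-1/2}\log^2n,&\beta=\frac12,\\ n^{-\beta},&\beta<\frac12.\end{cases}$$
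*The constant depends only on $d,\alpha,A$ and $\lambda$.*

The function $\psi$ may vary with the density. The theorem thus covers the densities between $1/m$ and $m$ for which $f$ or $\log f$ lies in $S(I)$. It also covers the densities bounded by $m$ for which $\sqrt f\in S(I)$, with no lower bound.

*Proof.* The square root $u$ of any member of $\mathcal F$ satisfies
$$0\le u\le1+\lambda,\qquad\sum_{Q\in\mathcal D_j}\operatorname{osc}_Qu\le C2^{j(d-\alpha)}. \tag{3}$$

*The case $\beta\le\frac12$.* Put $v=\sqrt f$ and $u=\sqrt{f_n}$. From $\log x\le x-1$ and $P(u/v)=1-h^2(f_n,f)/2$ we get
$$h^2(f_n,f)\le2(P_n-P)(u/v)+1/n .$$
We bound the supremum of the right side over all $u$ satisfying (3).

Divide $\{v>0\}$ into the sets $R_s=\{s/2<v\le s\}$, for $s=(1+\lambda)2^{-i}\ge n^{-1/2}$, and a remainder $R_*$ on which $v<n^{-1/2}$. The remainder contributes at most $CP_n(1_{R_*}/v)$, whose mean is at most $Cn^{-1/2}$.

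Fix $s$ and put $w=1_{R_s}/v$. Then $w\le2/s$, and for every measurable set $Y$,
$$P(w^21_Y)\le|Y|,\qquad P(w1_Y)\le s|Y| .$$
Let $J$ be the largest integer with $2^{Jd}\le ns^2$. Let $u_j$ equal $\sup_Qu$ on each $Q\in\mathcal D_j$. Since $u\le u_J$, (3) gives
$$(P_n-P)(wu)\le(P_n-P)(wu_J)+Cs^{1-2\beta}n^{-\beta}. \tag{4}$$
Now write
$$u_J=u_0-\sum_{j<J}\int_0^\infty1_{Y_{j,t}}\,dt,\qquad Y_{j,t}=\{u_j-u_{j+1}>t\}.$$
The constant $u_0$ contributes at most $C|(P_n-P)w|$, whose mean is at most $Cn^{-1/2}$.

The cubes of $\mathcal D_0\cup\dots\cup\mathcal D_j$ on which $\operatorname{osc}u>t$ form a rooted subtree of the dyadic tree. Let $k_{j,t}$ be its size. The set $Y_{j,t}$ is a union of children of its members of generation $j$, and is empty if $k_{j,t}=0$. For a given size $k\ge1$ there are at most $2^{2^dk}$ trees. Hence there are at most $4^{2^dk}$ such sets $Y$, each of volume at most $k2^{-jd}$.

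For $j\le J$ we have $1/(sn)\le(n2^{jd})^{-1/2}$. So Bernstein's inequality gives, for each such $Y$ and all $y\ge1$,
$$\Pr\big\{|(P_n-P)(w1_Y)|>Cyk\,(n2^{jd})^{-1/2}\big\}\le2e^{-yk}.$$
Summing over $Y$ and $k$, we obtain a random variable $\xi_j$, not depending on $u$ or $t$, such that $\mathbb E\xi_j\le C$ and
$$|(P_n-P)(w1_{Y_{j,t}})|\le\xi_j\,k_{j,t}\,(n2^{jd})^{-1/2}.$$

By (3), $\int_0^\infty k_{j,t}\,dt\le C2^{jd(1-\beta)}$. So generation $j$ contributes at most $Cn^{-1/2}2^{jd(1/2-\beta)}$ in expectation. The expected supremum of (4) is therefore at most $Cs^{1-2\beta}n^{-\beta}+Cn^{-1/2}$ if $\beta<\frac12$, and at most $Cn^{-1/2}\log n$ if $\beta=\frac12$. Summing over the $O(\log n)$ values of $s$ proves these two cases.

*The case $\beta>\frac12$.* Here $d=1$ and $\beta=\alpha$. We bound the logarithm $H(\varepsilon)$ of the number of brackets of $L^2$ width $\varepsilon$ needed to cover the functions $u$.

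For $\tau>0$ let $\mathcal T_\tau$ be the tree of dyadic intervals $Q$ with $|Q|(\operatorname{osc}_Qu)^2>\tau$. By (3) it has at most $\min(2^j,\ C\tau^{-1/2}2^{j(1/2-\alpha)})$ members in generation $j$. Hence
$$\#\mathcal T_\tau\le C\tau^{-1/(2\alpha+1)}. \tag{5}$$

Let $\tau\le1$, and put $s_Q=(\tau/|Q|)^{1/2}$. For the root, and for each child of a member of $\mathcal T_\tau$, record the integers
$$a_Q=\lfloor\inf_Qu/s_Q\rfloor,\qquad b_Q=\lceil\sup_Qu/s_Q\rceil,$$
and whether $Q\in\mathcal T_\tau$. The recorded intervals outside $\mathcal T_\tau$ partition $I$. On each of them $[a_Qs_Q,b_Qs_Q]$ brackets $u$ with width at most $3s_Q$. The resulting bracket has squared $L^2$ width at most $C\tau^{2\alpha/(2\alpha+1)}$.

The root needs $C\log(2/\tau)$ bits. Given the record of $Q\in\mathcal T_\tau$, the records of its children need $C\log(b_Q-a_Q+3)$ bits. This is at most $C$ times the number of $i\ge0$ with $Q\in\mathcal T_{4^i\tau}$. By (5), the whole record needs at most $C\tau^{-1/(2\alpha+1)}$ bits. Thus $H(\varepsilon)\le C\varepsilon^{-1/\alpha}$.

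Theorem 1 of Wong and Shen [16] provides universal positive constants $c_1,\dots,c_4$ with the following property. If
$$\int_{\varepsilon^2/256}^{\sqrt2\,\varepsilon}H(t/c_3)^{1/2}\,dt\le c_4\sqrt n\,\varepsilon^2,$$
then, outside an event of probability at most $4\exp(-c_2n\varepsilon^2)$, every $g\in\mathcal F$ with $h(g,f)\ge\varepsilon$ has $L_n(g)-L_n(f)<-c_1\varepsilon^2$. The hypothesis holds for all $\varepsilon\ge Cn^{-\alpha/(2\alpha+1)}$. Integrating the tail bound completes the proof. ∎

The exponent given by Lemma 2 may be very small. Under convexity it improves, because the members of the shape satisfy a pair of mean value inequalities. Put $T=[-1,1]^d$.

**Lemma 3.** *Assume Conditions 1 and 3. Then Condition 2 holds, and there are bounded functions $\kappa^-,\kappa^+$ on $T$, each with integral 1, such that every bounded $g\in S(T)$ satisfies*
$$\int_T\kappa^-g\le g(0)\le\int_T\kappa^+g .$$

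*Proof.* On any closed cube, the bounded members of the shape form a convex cone. This cone contains the constants, since they are limits of functions $ag+b$ as $a\downarrow0$.

If Condition 2 failed, the cone would contain every two-valued function, and so every function with finitely many values. Then nothing would be forbidden. Hence Condition 2 holds, and the cone $\mathcal C$ of bounded members of $S(T)$ consists of measurable functions.

We claim that
$$|g(0)|\le C\|g\|_1\qquad(g\in\mathcal C). \tag{6}$$
We may suppose $g(0)=\sigma=\pm1$. For each sign, fix a forbidden configuration $(x_j,y_j)_{j\le k}$ with $x_j$ interior to $T/2$ and $0<\sigma y_j\le1$. Choose $\eta>0$ and disjoint cubes $V_j\subset T/2$ about the $x_j$, so that the configuration remains forbidden when $x_j$ moves within $V_j$ and $y_j$ moves by less than $\eta$.

For any $x_j'\in V_j$, the function $G(x)=\sum_j|y_j|\,g(x-x_j')$ belongs to $S(T/2)$, and
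$$G(x_i')=y_i+\sum_{j\ne i}|y_j|\,g(x_i'-x_j').$$
Therefore $\sum_{i\ne j}|g(x_i'-x_j')|\ge\eta$. Averaging over independent uniform choices of the $x_j'$ gives $\eta\le k^2\|g\|_1/\min_j|V_j|$. This proves (6).

With the constant of (6), define for $\varphi\in L^1(T)$
$$q(\varphi)=\inf_{g\in\mathcal C}\big[C\|\varphi+g\|_1-g(0)\big].$$
This functional is sublinear, and $|q(\varphi)|\le C\|\varphi\|_1$ by (6). The Hahn–Banach theorem gives a bounded $\kappa^+$ with $\int\kappa^+\varphi\le q(\varphi)$ for all $\varphi$. Taking $\varphi=-g$ gives $g(0)\le\int\kappa^+g$. Taking $g=\pm1$ then gives $\int\kappa^+=1$. The same argument with $-g(0)$ in place of $g(0)$ gives $-\kappa^-$. ∎

**Theorem 4.** *A shape satisfying Condition 3 has every exponent $\alpha<1$.*

*Consequently, let $\mathcal F$ be the class of densities on $I$ between $1/m$ and $m$ which belong to $S(I)$, or the class of those whose logarithms do. For $f_n$ as in Theorem 3 and every $\varepsilon>0$,*
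$$\sup_{f\in\mathcal F}\mathbb E\,h^2(f_n,f)=O(n^{-\gamma_d+\varepsilon}).$$

*Proof.* Let $g\in S(I)$ with $0\le g\le1$, and extend it by zero outside $I$. Let $U(z,\delta)$ be the interior of $z+\delta T$, and put
$$\Omega(\delta)=\int_{\mathbb R^d}\operatorname{osc}_{U(z,\delta)}g\,dz .$$
The left side of (1) is at most $\Omega(2^{-j})$, and $\Omega(1)\le3^d$. For a kernel $\kappa$ on $T$ write $\kappa_rg(z)=\int_T\kappa(w)g(z+rw)\,dw$.

Let $0<\delta\le r\le1$. If $z+2rT\subset I$, Lemma 3 and Condition 1 give $\kappa_r^-g\le g\le\kappa^+_rg$ on $U=U(z,\delta)$. Hence
$$\operatorname{osc}_Ug\le(\kappa_r^+g-\kappa_r^-g)(z)+\operatorname{osc}_U\kappa_r^+g+\operatorname{osc}_U\kappa_r^-g. \tag{7}$$
We integrate (7) over these $z$. The other points $z$ within distance $r$ of $I$ in each coordinate form a set of volume $O(r)$, so they contribute $O(r)$ to $\Omega(\delta)$. The first term on the right of (7) is bounded, vanishes outside $I+rT$, and has integral zero over $\mathbb R^d$. So it also contributes $O(r)$.

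For $\kappa=\kappa^\pm$, write $\kappa=\varphi+e$, where $\varphi$ is smooth and supported in $T$, and $\|e\|_1\le\frac14$. Then
$$\int\operatorname{osc}_{U(z,\delta)}e_rg\,dz\le\tfrac14\Omega(\delta).$$
Subtracting the constant $g(z)$ from $g$ and using the Lipschitz property of $\varphi$, we also have
$$\operatorname{osc}_{U(z,\delta)}\varphi_rg\le C\,\frac\delta r\,\operatorname{osc}_{U(z,2r)}g .$$
Altogether $\Omega(\delta)\le Cr+\frac12\Omega(\delta)+C(\delta/r)\Omega(2r)$. So there is a constant $C_0$, depending only on the shape, such that
$$\Omega(\rho/M)\le C_0\rho+\frac{C_0}M\,\Omega(\rho)\qquad(0<\rho\le1,\ M\ge2).$$

Given $\alpha<1$, choose $M$ with $C_0/M\le M^{-\alpha}/2$. Induction gives $\Omega(M^{-i})\le C_1M^{-i\alpha}$, where $C_1=\max(3^d,2C_0M^\alpha)$. Since $\Omega$ is nondecreasing, (1) follows. The rate is then given by Theorem 3. ∎

## Examples

**Example 1. The rule which forbids nothing.** Take $d=1$ and $m=2$ in Theorem 1. The distribution functions of $\mathcal E$ form a weakly compact set, and the densities are bounded by 2. Normalized rational step functions provide the countable family required in [5], since they approximate any member in $L^1$ while taking the larger value at a prescribed point. So all the hypotheses of [5] hold.

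The likelihood is maximized exactly when $g=2$ at the observations and $g=1$ a.e. Every M.L.E. therefore has the uniform distribution, whatever the data. The error in [5] is in its Lemma 1: the supremum of the densities over a weak neighborhood of the uniform distribution remains equal to 2 as the neighborhood shrinks.

**Example 2. Weak restrictions.** Decreasing functions are defined by forbidding $x_1<x_2$ with $y_1<y_2$. Unimodal functions are defined by forbidding $x_1<x_2<x_3$ with $y_2<\min(y_1,y_3)$. Both shapes satisfy Condition 2, so Theorem 2 covers the bounded classes in the first two examples of [5], under a logarithmic moment. Both have exponent 1, by the identity
$$\sum_{Q\in\mathcal D_j}\operatorname{osc}_Qg=\int\#\{Q\in\mathcal D_j:\inf_Qg<t<\sup_Qg\}\,dt. \tag{8}$$

Far less is needed. Forbid only those five-point configurations which, after a change of origins and units, are within $1/100$ of the abscissae $(1,2,3,4,5)$ and the heights $(1,0,1,0,1)$. This shape admits densities with infinitely many modes, such as the one on $[0,1]$ proportional to $1+\sum_{i\ge1}1_{[10^{-i},\,2\cdot10^{-i}]}$. Theorems 2 and 3 nevertheless apply.

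**Example 3. Shapes with a prescribed rate.** Fix $\alpha\in(0,1]$ and a large constant $A$. Define $S_\alpha$ by forbidding the configurations with the following property: for some cube, some $j$ and some level $t$, more than $A2^{j(d-\alpha)}$ of the $2^{jd}$ congruent open subcubes contain both a point of height above $t$ and a point of height below $t$.

This is a shape satisfying Condition 2, and it has exponent $\alpha$ by (8). A nonnegative function belongs to it if and only if its square root does. So Theorem 3 applies to all densities in $S_\alpha(I)$ bounded by 2.

We show that the rate in Theorem 3 is minimax for this class, apart from the logarithm when $\beta=\frac12$. This remains true if the densities are also required to be at least $1/2$.

We use Assouad's lemma [13] in the following form. Suppose that a family of densities is indexed by $N$ signs, each governing the density on one of $N$ disjoint sets. Suppose that changing one sign gives a squared Hellinger distance between $c\rho$ and $C\rho$, where $\rho\le1/n$. Then, for large $n$, every estimate has maximal risk at least $c'N\rho$.

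Call a set *thin* if, for all $0<\delta\le r$, its part in any cube of side $r$ can be covered by $C(r/\delta)^{d-\alpha}$ cubes of side $\delta$. Suppose that for each $t$ some thin set meets every segment joining $\{g<t\}$ to $\{g>t\}$. Then $g\in S_\alpha(I)$, provided $A\ge2^dC$. Put $e_j=\lfloor j\alpha\rfloor-\lfloor(j-1)\alpha\rfloor\in\{0,1\}$.

*Lower bound for $\beta\le\frac12$.* Mark those cubes of $\mathcal D_J$ on which the $j$th binary digit of the first coordinate is zero for every $j\le J$ with $e_j=1$. There are $N=2^{Jd-\lfloor J\alpha\rfloor}$ of them. Let the density be $1\pm\frac12$ on one half of each marked cube, $1\mp\frac12$ on the other half, and 1 elsewhere.

For $i\le j\le J$, a cube of $\mathcal D_i$ contains at most $2\cdot2^{(j-i)(d-\alpha)}$ cubes of $\mathcal D_j$ which contain marked cubes. Below the scale $2^{-J}$, the boundaries of the halves consist locally of boundedly many pieces of hyperplanes, and $d-1\le d-\alpha$. So the union of these boundaries is thin, uniformly in $J$, and the densities lie in $S_\alpha(I)$.

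Take $J$ least with $\rho=2^{-Jd}\le1/n$. The minimax risk is at least $c2^{-J\alpha}\ge c'n^{-\beta}$.

*Lower bound for $\beta>\frac12$.* Here $d=1$. Start with $Z_0(x)=x$. At step $j$, divide each interval of the previous generation into thirds. If $e_j=1$, leave the function unchanged. If $e_j=0$, replace each linear piece running from $p$ to $q$ by three linear pieces running from $p$ to $q$, back to $p$, and again to $q$.

The resulting $Z_J$ is continuous and has integral $\frac12$. For $j\le J$ it maps each triadic interval of generation $j$ onto one of generation $\lfloor j\alpha\rfloor$.

Fix a level $t$, and follow the closed intervals on which it is attained. A step with $e_j=0$ triples their number. A step with $e_j=1$ preserves it, except that it may double it once, when $t$ first becomes an endpoint of their ranges. So an interval of generation $i$ contains at most $6\cdot3^{(j-i)(1-\alpha)}$ such intervals of generation $j$.

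On each of the $N=3^J$ pieces, replace $p+(q-p)s$, $0\le s\le1$, by
$$p+(q-p)\Big(s\pm\frac{\sin2\pi s}{4\pi}\Big).$$
This preserves strict monotonicity, the range and the integral of the piece. The level sets are therefore thin, uniformly in $J$. Adding $\frac12$ gives densities in $S_\alpha(I)$ with values in $[\frac12,\frac32]$.

Take $J$ least with $\rho=3^{-J(1+2\alpha)}\le1/n$. The minimax risk is at least $cn^{-2\alpha/(2\alpha+1)}$.

**Example 4. Monotone densities.** Forbid two points with $x_1<x_2$ in every coordinate and $y_1>y_2$. This shape satisfies Condition 3. We check that the exponent $\gamma_d$ of Theorem 4 cannot be improved for it when $m=2$.

For $d=1$, the last construction with $\alpha=1$ consists of increasing densities, and gives the classical bound $cn^{-2/3}$.

For $d\ge2$ we adapt the packing in [6]. Divide $I$ into half-open cubes indexed by $\{0,\dots,M-1\}^d$, where $M=\lceil n^{1/d}\rceil$. Let the density be $a$ where the sum of the indices is less than $M-1$, and $2a$ where it is greater. Group the remaining cubes in pairs, giving the value $a$ to a leftover cube if there is one. In each pair, give the value $a$ to one cube and $2a$ to the other, according to a sign.

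The normalizing constant $a\in[\frac12,1]$ does not depend on the signs, and all these densities are monotone. There are at least $cM^{d-1}$ pairs, and $\rho=M^{-d}$. So the minimax risk is at least $cn^{-1/d}$.

**Other examples.** Quasi-concave densities obey the shape which forbids a point to be lower than $d+1$ points whose convex hull contains it in its interior. Theorem 2 therefore applies to every subclass of them. For particular classes, such as the log-concave densities, rates faster than those of Theorem 3 are known [9]; we do not claim that it is sharp for every shape.

Openness of the forbidden sets is used throughout, so total positivity, which concerns points with exactly equal coordinates, is not covered. Nor have we treated restrictions on the hazard rate, as in the third example of [5].
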